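# A Sharp Lower Bound on the Local Rate of a Filter Method for Nonlinear Semidefinite Programming, with a Dimension Threshold for Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** The line search filter method of Zhu and Zhu allows any bounded positive definite matrices in its subproblems. We determine the best local rate that such matrices can produce. We assume an affine objective and a nondegenerate, strictly complementary solution satisfying the second-order sufficient condition. The initial point is feasible, near the solution and nearly on the active manifold. The best linear convergence factor is then an explicit number $\rho\in[0,1)$. No admissible sequence of matrices does better, and matrices constructed from the solution attain it, superlinearly if $\rho=0$. For the bilinear matrix inequality form of $H_2$ static output feedback with $n_x$ states, $n_u$ inputs and $n_y$ measurements, $\rho$ vanishes at every regular local optimum of every plant if and only if $n_u+n_y>n_x$. Otherwise $\rho$ can be any number in $(0,1)$, even when the cost is a perfectly conditioned quadratic function of the gain.

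**Keywords** Nonlinear semidefinite programming, filter method, convergence rate, lower bound, static output feedback

**MR(2010) Subject Classification** 90C22, 65K05, 93B52

## 1 Introduction

### 1.1 Motivation

Consider the nonlinear semidefinite program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad \mathbf A(x)\preceq0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^l$, and $\mathbf A(x)$ is a symmetric matrix. Sequential semidefinite programming [2, 5] obtains a direction $d_k$ at $x_k$ from the quadratic semidefinite subproblem (QSD)

$$\begin{aligned}\min\quad&q_k(d)=Df(x_k)^Td+\tfrac12d^TM_kd\\ \text{s.t.}\quad&g(x_k)+Dg(x_k)d=0,\quad \mathbf A(x_k)+D\mathbf A(x_k)d\preceq0.\end{aligned} \tag{1.2}$$

The filter of Fletcher and Leyffer [4] was combined with this subproblem and a trust region in [7]. Zhu and Zhu [13] use a line search instead, and admit all matrices with

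$$0\prec M_k\preceq\bar MI\quad\text{for all }k. \tag{1.3}$$

They state a global convergence theorem, without a rate, and test the method on output feedback problems. We ask what rate could be added to their theorem if the matrices were chosen as well as possible.

With the exact Hessian of the Lagrangian, the full-step iteration converges superlinearly under suitable regularity [5, 10], but (1.2) may then be nonconvex. The closest earlier work is that of Diehl, Jarre and Vogelbusch [3]. They gave an example in which convex subproblems lose superlinear convergence, because the cone contributes curvature that a positive semidefinite $M_k$ cannot cancel. Our lower bound rests on their mechanism. Fu and Chen [6] give a necessary and sufficient condition for a run of an SQP-type method to be superlinear. Messerer and Diehl [9] compute the exact rate of sequential convex programming, where the convex model is fixed in advance. To our knowledge, neither the best rate over all sequences (1.3) nor the class of problems on which the loss is unavoidable has been determined.

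In this paper we settle both questions for an affine objective, at a solution satisfying Assumption 4.1. The initial points are feasible, near the solution and nearly on the active manifold, as specified in (4.4).

- The best convergence factor is the number $\rho$ in (4.2), by Theorems 4.3 and 4.4. Both theorems concern the complete algorithm of [13], including its filter and line search.
- The factor $\rho$ is positive exactly when the Hessian of the Lagrangian is negative definite on the tangent space. A single tangent direction of nonnegative curvature permits superlinear convergence. The matrices showing this depend on the solution, so they prove sharpness and are not a practical update.
- For the second test problem of [13], a regular optimum with $\rho>0$ exists for some plant exactly when $n_u+n_y\le n_x$. In those dimensions $\rho$ is arbitrarily close to one on open sets of plants (Theorem 5.2).
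- Whenever $n_y<n_x$, there are plants and initial points arbitrarily near the optimum for which halving the error takes any prescribed number of iterations or more, whatever the matrices (Theorems 4.5 and 5.2).

### 1.2 Notations

We write $Df$ for the gradient of $f$, $D$ for the derivative of a map, and ${}^*$ for the adjoint. The product $\langle\cdot,\cdot\rangle$ is the Euclidean or trace product, and $\|\cdot\|$ is its norm. The largest eigenvalue of $Y$ is $\lambda_1(Y)$, and $a_+=\max\{a,0\}$. The constants in $O(\cdot)$ do not depend on the small parameters chosen during a proof.

## 2 Filter

As in [13], the constraint violation is

$$h(x)=\lambda_1(\mathbf A(x))_++\|g(x)\|.$$

Fix $0<\gamma<\beta<1$, and put $\varphi=f+\gamma h$.

**Definition 2.1** *A point $x$ is acceptable to a finite set $\mathcal F$, called the filter, if every $x_j\in\mathcal F$ satisfies $h(x)<\beta h(x_j)$ or $\varphi(x)<f(x_j)$.*

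If $\mathcal F=\{x_0\}$ and $x_0$ is feasible, acceptability means $\varphi(x)<f(x_0)$.

## 3 QSD Filter Algorithm

We recall Algorithm 3.1 of [13]. It has a recovery procedure, which replaces $x_k$ and restarts the iteration. Its details are not needed, since we prove that it is never called in the runs considered.

**Algorithm 3.1**

(S.0) Choose $x_0$ and $\delta,\eta\in(0,1)$. Set $\mathcal F=\{x_0\}$ and $k=0$.

(S.1) Choose $M_k$ and solve (1.2). If it is inconsistent, call recovery. If $d_k=0$, stop. Set $t=1$.

(S.2) If $t<t_k^{\min}$, call recovery.

(S.3) Halve $t$ and return to (S.2) if $x_k+td_k$ is not acceptable, or if both $-q_k(td_k)>\delta h(x_k)^2$ and $f(x_k)-f(x_k+td_k)<-\eta q_k(td_k)$.

(S.4) If $-q_k(td_k)\le\delta h(x_k)^2$, add $x_k$ to $\mathcal F$ and discard the entries it dominates in $(h,f)$.

(S.5) Set $t_k=t$, $x_{k+1}=x_k+t_kd_k$, increase $k$, and go to (S.1).

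From the formula for $t_k^{\min}$ in [13, (1.3)] we use only

$$t_k^{\min}<1,\qquad t_k^{\min}\le\frac{\delta h(x_k)^2}{-2Df(x_k)^Td_k}\quad\text{if }Df(x_k)^Td_k<0. \tag{3.1}$$

For affine $f$ and $t\in[0,1]$ we have

$$f(x_k)-f(x_k+td_k)\ge-q_k(td_k)\ge-tq_k(d_k). \tag{3.2}$$

Thus only the filter can reject a step in (S.3). On bounded sets, Taylor's formula and the constraints of (1.2) give

$$h(x_k+td_k)\le(1-t)h(x_k)+O(t^2\|d_k\|^2). \tag{3.3}$$

## 4 Convergence Rate Analysis

Let $x_*$ be feasible, and translate it to $0$. We use the standard Schur complement reduction [1, 12]. After a symmetric permutation, partition the matrices $Y$ near $\mathbf A(0)$ so that $Y_{22}\prec0$ has order $\operatorname{rank}\mathbf A(0)$. Put

$$\Phi(Y)=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21},\qquad U=\begin{pmatrix}I\\-Y_{22}^{-1}Y_{21}\end{pmatrix}.$$

If $\mathbf A$ is block diagonal, this is done block by block, and $\Phi$ takes values in the corresponding block diagonal space. Direct calculation gives

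$$\Phi(Y)=U^TYU,\quad YU=\begin{pmatrix}\Phi(Y)\\0\end{pmatrix},\quad D\Phi(Y)Y'=U^TY'U,\quad Y\preceq\operatorname{diag}(\Phi(Y),0). \tag{4.1}$$

In particular, $Y\preceq0$ if and only if $\Phi(Y)\preceq0$. The reduced constraints of (1.1) and (1.2) are

$$c(x)=\big(g(x),\Phi(\mathbf A(x))\big),\qquad c_x(d)=\big(g(x)+Dg(x)d,\ \Phi(\mathbf A(x)+D\mathbf A(x)d)\big).$$

They satisfy $c(0)=0$, $c_x(0)=c(x)$ and $Dc_x(0)=Dc(x)$. We call $\{c=0\}$ the active manifold.

**Assumption 4.1**

(B.1) $f$ is affine, and $g,\mathbf A$ are three times continuously differentiable.

(B.2) $Dc(0)$ is onto, and $\mathcal T=\ker Dc(0)\ne\{0\}$.

(B.3) There is $y_*=(\lambda_*,Z_*)$ with $Z_*\succ0$ such that $\ell=f+\langle y_*,c\rangle$ satisfies $D\ell(0)=0$.

(B.4) $\hat H=D^2\ell(0)$ is positive definite on $\mathcal T$.

Conditions (B.2)–(B.4) express nondegeneracy, strict complementarity and second-order sufficiency. Assumption 4.1 is in force throughout this section.

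Let $\hat S$ be the Hessian of $d\mapsto\langle y_*,c_0(d)\rangle$ at $d=0$. This is the curvature term of the cone [12]. It is positive semidefinite, because $z^T\Phi(Y)z=\max_{z'}(z,z')^TY(z,z')$ is convex in $Y$. By the chain rule, $\hat H-\hat S$ is the Hessian of the ordinary Lagrangian.

Let $\Pi$ be the orthogonal projector onto $\mathcal T$. Regard $H=\Pi\hat H\Pi$ and $S=\Pi\hat S\Pi$ as operators on $\mathcal T$, and put $|e|=(e^THe)^{1/2}$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $H^{-1}S$, and define

$$\rho=1-\frac1{\max\{1,\sigma_{\min}\}}. \tag{4.2}$$

Thus $\rho>0$ exactly when $H-S\prec0$.

For $x$ in a fixed small ball about $0$, write

$$e=\Pi x,\qquad s(x)=f(x)-\ell(x)=-\langle y_*,c(x)\rangle,\qquad \kappa(x)=\|c(x)\|+\|x\|^2,$$

and let $e_k=\Pi x_k$. Since $Dc(0)$ is injective on $\mathcal T^\perp$, Taylor's formula and (4.1) give

$$x=e+O(\kappa(x)),\qquad h(x)=O(\|c(x)\|),\qquad s(x)\ge-O(h(x)). \tag{4.3}$$

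Our initial points belong to

$$\Omega_\varepsilon=\{x\text{ feasible}:\ 0<\kappa(x)\le\varepsilon|\Pi x|\}. \tag{4.4}$$

Points of $\Omega_\varepsilon$ have norm $O(\varepsilon)$. The set contains all nonzero points of the active manifold sufficiently near $0$.

We first expand one step.

**Lemma 4.1** *Fix $K>0$. Let $x$ be sufficiently near $0$, and let $(d,y)$ satisfy $c_x(d)=0$ and $\|d\|+\|y-y_*\|\le K\|x\|$. Put*

$$\Delta=\Pi d,\qquad v=-Df-Dc_x(d)^*y,\qquad\kappa=\kappa(x).$$

*Then, for $t\in[0,1]$,*

$$d=\Delta+O(\kappa),\qquad \Pi v=-He-S\Delta+O(\kappa), \tag{4.5}$$

$$\|c(x+td)\|\le(1-t)\|c(x)\|+O(t\|d\|^2), \tag{4.6}$$

$$s(x+td)=(1-t)s(x)+\tfrac t2\Delta^T(S-tH)\Delta+O(t\|x\|\kappa). \tag{4.7}$$

*If $M\succ0$ and $Md=v$, then $d$ is the solution of (1.2) at $x$ with matrix $M$, and*

$$-q(d)=s(x)-\tfrac12e^TH\Delta+O(\|x\|\kappa). \tag{4.8}$$

*The constants depend only on the problem and $K$.*

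*Proof* From $c_x(d)=0$ we get

$$Dc(x)d=-c(x)+O(\|d\|^2). \tag{4.9}$$

This yields (4.6). It also gives $Dc(0)d=O(\kappa)$, which is the first part of (4.5). Next,

$$Df+Dc_x(d)^*y_*=\hat Hx+\hat Sd+O(\|x\|^2),\qquad \Pi Dc_x(d)^*=O(\|x\|).$$

Hence $v=O(\|x\|)$, and the second part of (4.5) follows from (4.3).

Expanding $\langle y_*,c_x(d)\rangle=0$ to second order gives

$$\langle y_*,Dc(x)d\rangle=s(x)-\tfrac12d^T\hat Sd+O(\|x\|^3).$$

Since $Df=D\ell(x)-Dc(x)^*y_*$, we obtain

$$-Df^Td=s(x)-e^TH\Delta-\tfrac12\Delta^TS\Delta+O(\|x\|\kappa). \tag{4.10}$$

Also

$$\ell(x+td)-\ell(x)=te^TH\Delta+\tfrac12t^2\Delta^TH\Delta+O(t\|x\|\kappa).$$

As $s=f-\ell$ and $f$ is affine, (4.7) follows.

Now suppose $Md=v$, and write $y=(\lambda,Z)$. For small $x$ we have $Z\succ0$. Apply (4.1) to $Y=\mathbf A(x)+D\mathbf A(x)d$. It shows that $d$ is a KKT point of (1.2) with multiplier $(\lambda,UZU^T)$. The subproblem is strictly convex, so $d$ is its unique solution. Finally,

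$$d^TMd=d^Tv=-e^TH\Delta-\Delta^TS\Delta+O(\|x\|\kappa). \tag{4.11}$$

Together with (4.10), this proves (4.8). □

The next lemma describes an iteration with an arbitrary admissible matrix.

**Lemma 4.2** *Suppose $\sigma_{\min}>0$, and fix $\bar M$. There are $\varepsilon_0,\bar t,b,K>0$ with the following property. Suppose that $x_0$ is feasible, $M_k$ satisfies (1.3), and*

$$\mathcal F=\{x_0\},\quad\varphi(x_k)\le f(x_0),\quad 0<\kappa(x_k)\le\varepsilon_0|e_k|,\quad s(x_k)\ge-\varepsilon_0|e_k|^2.$$

*Then (1.2) has a solution $d_k$ to which Lemma 4.1 applies, and*

$$\Pi d_k=-T_ke_k+O(\kappa(x_k)), \tag{4.12}$$

*where $T_k$ is self-adjoint for the inner product of $|\cdot|$, with eigenvalues in $[b,1/\sigma_{\min}]$. The iteration does not call recovery or change the filter, and*

$$t_k\ge\bar t,\qquad\varphi(x_{k+1})<f(x_0),\qquad f(x_{k+1})\le f(x_k)-\tfrac14b\bar t|e_k|^2.$$

*Proof* Consider the equations

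$$c_x(d)=0,\qquad Df+Md+Dc_x(d)^*y=0$$

for $M$ in the compact set $0\preceq M\preceq\bar MI$. At $x=0$ they have the solution $(0,y_*)$. Their Jacobian in $(d,y)$ is invertible there, since $Dc(0)$ is onto and $M+\hat S$ is positive definite on $\mathcal T$. The implicit function theorem, applied uniformly in $M$, gives a solution with $\|d\|+\|y-y_*\|\le K\|x\|$ for small $x$.

The hypotheses imply $\|x_k\|=O(\varepsilon_0)$ and $\|x_k\|=O(|e_k|)$, so Lemma 4.1 applies. Equation (4.5) gives (4.12) with $T_k=(S+\Pi M_k\Pi)^{-1}H$. The eigenvalues of $T_k$ are values of $w^THw/w^T(S+M_k)w$ with $w\in\mathcal T$, which proves the stated bounds.

For small $\varepsilon_0$, (4.8) gives $-q_k(d_k)\ge b|e_k|^2/4$. By (3.2) and (3.3),

$$\varphi(x_k+td_k)\le\varphi(x_k)-\tfrac14bt|e_k|^2+O(t^2|e_k|^2).$$

So there is $\bar t\in(0,\frac12]$, independent of $\varepsilon_0$, such that every $t\in(0,2\bar t]$ gives an acceptable point.

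Since $h(x_k)=O(\varepsilon_0|e_k|)$, we may reduce $\varepsilon_0$ so that $\delta h(x_k)^2<-\bar tq_k(d_k)$. Then $t_k^{\min}<\bar t$ by (3.1), and backtracking ends with $t_k\ge\bar t$. By (3.2), the test in (S.4) fails and $f$ decreases as stated. □

We can now prove the lower bound.

**Theorem 4.3** *Suppose Assumption 4.1 holds and $\rho>0$. For every $\bar M$ there is $\varepsilon>0$ such that, for every $x_0\in\Omega_\varepsilon$ and every sequence (1.3), Algorithm 3.1 neither stops nor calls recovery. Its iterates converge to $x_*$, and*

$$\liminf_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}\ge\rho,\qquad \liminf_{k\to\infty}\|x_k-x_*\|^{1/k}\ge\rho.$$

*Proof* We choose small numbers $\varepsilon_1\le\varepsilon_0/2$, $r$ and $\varepsilon$, in this order. We show by induction that

$$\mathcal F=\{x_0\},\quad\varphi(x_k)\le f(x_0),\quad s(x_k)\ge0,\quad\|c(x_k)\|\le\varepsilon_1|e_k|,\quad0<\|x_k\|\le r. \tag{4.13}$$

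For $k=0$ this follows from $x_0\in\Omega_\varepsilon$.

Assume (4.13). For small $r$, (4.3) gives $\|x_k\|=O(|e_k|)$ and $\kappa(x_k)\le2\varepsilon_1|e_k|$. Lemma 4.2 therefore applies and preserves the first two conditions. Write $t=t_k$ and $\Delta=\Pi d_k$. Since $1/\sigma_{\min}=1-\rho$, (4.12) gives, for small $\varepsilon_1$,

$$|e_{k+1}|\ge(1-t+t\rho)|e_k|-O(t\kappa(x_k))\ge(1-t+t\rho/2)|e_k|>0. \tag{4.14}$$

It also gives $|\Delta|\ge b|e_k|/2$. As $\Delta^T(S-tH)\Delta\ge(\sigma_{\min}-1)|\Delta|^2$, (4.7) shows that $s(x_{k+1})\ge0$ for small $\varepsilon_1$.

Put $\omega_k=\|c(x_k)\|/|e_k|$. By (4.6) and (4.14),

$$\omega_{k+1}\le\frac{(1-t)\omega_k+O(t|e_k|)}{1-t+t\rho/2}. \tag{4.15}$$

The right side is at most $\varepsilon_1$ when $r$ is small compared with $\rho\varepsilon_1$.

We have $\|x_{k+1}\|=O(r)$, so (4.3) gives $x_{k+1}=e_{k+1}+O((\varepsilon_1+r)\|x_{k+1}\|)$. By (B.3), (B.4) and $s(x_{k+1})\ge0$, there is a fixed $b_1>0$ with

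$$b_1\|x_{k+1}\|^2\le\ell(x_{k+1})-\ell(0)\le f(x_{k+1})-f(0)\le f(x_0)-f(0)=O(\varepsilon).$$

For small $\varepsilon$ this gives $\|x_{k+1}\|\le r$ and completes the induction.

The last display also bounds $f(x_k)$ from below. The decrease in Lemma 4.2 then forces $e_k\to0$. Since $t_k\ge\bar t$, (4.15) gives

$$\omega_{k+1}\le\frac{\omega_k}{1+\bar t\rho/2}+O(|e_k|).$$

Hence $\omega_k\to0$ and $\kappa(x_k)=o(|e_k|)$. The first inequality in (4.14), together with (4.3), proves both bounds. □

To attain the bound, we first turn the error into the most favourable direction by short steps. We then contract it along that direction.

**Theorem 4.4** *Suppose Assumption 4.1 holds. There are $\bar M,\varepsilon>0$ such that every $x_0\in\Omega_\varepsilon$ admits a sequence (1.3) for which Algorithm 3.1 takes only unit steps, never calls recovery, and converges to $x_*$ with*

$$x_k-x_*=e_k+o(|e_k|),\qquad |e_{k+1}|=(\rho+|e_k|^{1/3})|e_k|\quad\text{for all large }k.$$

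*Thus the factor $\rho$ is attained. If $\rho=0$, the convergence has Q-order $4/3$.*

*Proof* *Step 1: prescribing a step.* Let $x$ be near $0$, and let $\Delta\in\mathcal T$ satisfy $|\Delta|\le|e|$. The restriction of $Dc(0)$ to $\mathcal T^\perp$ is invertible. Hence there is $d=O(\|x\|)$ with $c_x(d)=0$ and $\Pi d=\Delta$. For the same reason there is $y=y_*+O(\|x\|)$ for which the vector $v$ of Lemma 4.1 lies in $\mathcal T$. Then

$$v=-He-S\Delta+O(\kappa(x)),\qquad v^Td=v^T\Delta. \tag{4.16}$$

If $v^T\Delta>0$, the BFGS matrix

$$M=I-\frac{dd^T}{\|d\|^2}+\frac{vv^T}{v^Td}$$

satisfies $Md=v$ and $0\prec M\preceq(1+\|v\|^2/v^T\Delta)I$. By Lemma 4.1, it produces the direction $d$.

*Step 2: turning the error.* Choose $w$ with $Sw=\sigma_{\min}Hw$, $|w|=1$ and $w^THe_0\ge0$. Fix a small $\vartheta\in(0,\frac12)$, and then a small $\varepsilon$. Choose $u_k\in\mathcal T$ with

$$|u_k|=1,\quad u_0=e_0/|e_0|,\quad|u_{k+1}-u_k|\le\vartheta,\quad u_k=w\ \text{for large }k.$$

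Prescribe $\Delta=(1-\vartheta)|e_k|u_{k+1}-e_k$. Then $|\Delta|\le2\vartheta|e_k|$ and $-e_k^TH\Delta\ge\vartheta|e_k|^2$. We maintain the conditions

$$\mathcal F=\{x_0\},\quad f(x_k)\le f(x_0),\quad\kappa(x_k)\le\vartheta^2|e_k|,\quad s(x_k)\ge-\vartheta^{3/2}|e_k|^2, \tag{4.17}$$

which hold for $k=0$.

Under (4.17), equation (4.16) gives $v^T\Delta\ge\vartheta|e_k|^2/2$ and $v=O(|e_k|)$. Step 1 thus yields $M_k=O(1/\vartheta)$. By (4.5) and (4.8),

$$d_k=O(\vartheta|e_k|),\qquad-q_k(d_k)\ge\vartheta|e_k|^2/4.$$

This lower bound exceeds both $\delta h(x_k)^2=O(\vartheta^4|e_k|^2)$ and $\gamma h(x_k+d_k)=O(\vartheta^2|e_k|^2)$. So $\varphi(x_k+d_k)<f(x_k)$, the unit step is accepted, and the filter is unchanged. Moreover,

$$|e_{k+1}|=(1-\vartheta)|e_k|=O(\varepsilon),\quad c(x_{k+1})=O(\vartheta^2|e_{k+1}|^2),\quad\kappa(x_{k+1})=O(|e_{k+1}|^2).$$

Hence (4.17) persists. If this step were repeated forever, $f(x_k)$ would decrease strictly to $f(0)$. In particular, $f(x_0)>f(0)$.

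*Step 3: contracting the error.* Leave Step 2 at an index $k_1\ge1$ where $u_{k_1}=w$ and $|e_{k_1}|$ is sufficiently small. For $k\ge k_1$ prescribe

$$\Delta=-(1-r_k)e_k,\qquad r_k=\rho+|e_k|^{1/3}\le(1+\rho)/2.$$

We show inductively that the unit step is accepted and that $\kappa(x_k)\le|e_k|^{7/5}$. This bound holds at $k_1$. It persists after a unit step, because

$$\kappa(x_{k+1})=O(|e_k|^2)=O(|e_{k+1}|^{3/2}).$$

As $e_k$ is a multiple of $w$, (4.16) becomes

$$v=-a_kHe_k+O(|e_k|^{7/5}),\qquad a_k=1-\sigma_{\min}(1-r_k).$$

If $\sigma_{\min}\ge1$, then $a_k=\sigma_{\min}|e_k|^{1/3}$. Otherwise $a_k\ge r_k$. In both cases $|e_k|^{1/3}\le a_k\le1$. Therefore

$$v=O(a_k|e_k|),\qquad v^T\Delta\ge(1-\rho)a_k|e_k|^2/4,$$

and Step 1 gives uniformly bounded matrices. Also, by (4.8),

$$-q_k(d_k)\ge s(x_k)+(1-\rho)|e_k|^2/5. \tag{4.18}$$

The entry $x_0$ does not block the unit step, since $\varphi(x_k+d_k)=f(0)+O(|e_{k_1}|)<f(x_0)$. For other entries there are two cases.

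Suppose $\rho>0$. Then $s(x_k)\ge0$ for $k>k_1$ by (4.7), and (4.17) bounds $s(x_{k_1})$. Since $\vartheta$ is small and $h(x_k)^2=O(|e_k|^{14/5})$, (4.18) shows that no entry is added.

Suppose $\rho=0$, and let $x_j$ be an entry with $k_1\le j<k$. By (S.4), (4.18) and (4.3),

$$|e_j|^2/5\le\delta h(x_j)^2-s(x_j)\le O(h(x_j)).$$

On the other hand, $h(x_k+d_k)=O(|e_k|^2)=O(|e_j|^{8/3})$. This is less than $\beta h(x_j)$ when $|e_{k_1}|$ is small.

So the unit step is accepted in both cases. The estimate for $x_k-x_*$ follows from (4.3). □

The smallest eigenvalue thus decides the asymptotic rate. The largest can delay its onset, even when $\rho=0$.

**Theorem 4.5** *Suppose Assumption 4.1 holds and $\sigma_{\min}\ge1$. For every $\bar M$ there are points $x_0$ on the active manifold, arbitrarily near $x_*$, such that for every sequence (1.3) Algorithm 3.1 gives*

$$|e_k|>|e_0|/2\qquad\text{for all }k<\sigma_{\max}/4.$$

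*Proof* Let $Sw=\sigma_{\max}Hw$ and $|w|=1$. For small $\tau>0$, take $x_0=O(\tau)$ with $c(x_0)=0$ and $e_0=\tau w$. We prove, for the finitely many indices concerned, that

$$|e_k|>\tau/2,\quad x_k=O(\tau),\quad c(x_k)=O(\tau^2),\quad s(x_k)\ge-O(\tau^3).$$

Suppose these bounds hold up to $k$. For small $\tau$, Lemma 4.2 applies at each iteration $j\le k$. Since $S\succeq H$, (4.6) and (4.7) give the last three bounds at $k+1$.

Put $p_j=e_{j+1}-e_j$. By (4.11), $M_j\succ0$ and $t_j\le1$,

$$|p_j|^2\le p_j^TSp_j\le-e_j^THp_j+O(\tau^3).$$

Hence $|e_{j+1}|^2\le|e_j|^2-p_j^TSp_j+O(\tau^3)$, and so $\sum_{j\le k}p_j^TSp_j\le\tau^2+O(\tau^3)$. Since $\sigma_{\max}(w^THp_j)^2\le p_j^TSp_j$, the Cauchy–Schwarz inequality gives

$$|e_{k+1}|\ge w^THe_{k+1}\ge\tau-\sqrt{(k+1)/\sigma_{\max}}\,\big(\tau+O(\tau^2)\big).$$

This exceeds $\tau/2$ if $k+1<\sigma_{\max}/4$ and $\tau$ is small. □

## 5 Output Feedback Examples

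A plant consists of matrices $(A,B,C,B_1,C_1,D_{12})$, where $A$ has order $n_x$. For a gain $F\in\mathbb R^{n_u\times n_y}$, put

$$A_F=A+BFC,\qquad C_F=C_1+D_{12}FC,\qquad W=B_1B_1^T.$$

The test problem [13, (5.2)], in the variables $x=(F,Q,X)$, is

$$\min\ \operatorname{tr}X\quad\text{s.t.}\quad A_FQ+QA_F^T+W\preceq0,\quad\begin{pmatrix}X&C_FQ\\QC_F^T&Q\end{pmatrix}\succeq0,\quad Q\succeq0. \tag{5.1}$$

The last constraint is strict in [13], and it is inactive at the points studied here.

For Hurwitz $A_F$, define the Gramians $Q(F)$ and $L(F)$ by

$$A_FQ+QA_F^T+W=0,\qquad A_F^TL+LA_F+C_F^TC_F=0.$$

The squared $H_2$ cost is $J(F)=\operatorname{tr}(C_FQ(F)C_F^T)$. The gain determines the feasible point

$$x(F)=\big(F,\ Q(F),\ C_FQ(F)C_F^T\big).$$

We call a stabilizing gain $F_*$ a *regular optimum* if $DJ(F_*)=0$ and $D^2J(F_*)$, $Q_*=Q(F_*)$ and $L_*=L(F_*)$ are positive definite. Write

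$$A_*=A_{F_*},\quad C_*=C_{F_*},\quad E=B^TL_*+D_{12}^TC_*,\quad Q'[\Delta]=DQ(F_*)\Delta.$$

The derivative formulas for $J$ below are classical; see [11]. The point of the lemma is that one term of the Hessian is the curvature term $S$.

**Lemma 5.1** *If $F_*$ is a regular optimum, then (5.1) satisfies Assumption 4.1 at $x_*=x(F_*)$, and its active manifold is parametrized by $x(F)$. Identify tangent vectors with their gain components $\Delta$. Then $EQ_*C^T=0$, and the quadratic forms of $S$ and $H$ are*

$$S[\Delta]=2\operatorname{tr}(D_{12}\Delta CQ_*C^T\Delta^TD_{12}^T),$$

$$H[\Delta]=D^2J(F_*)[\Delta,\Delta]=S[\Delta]+4\operatorname{tr}(\Delta^TEQ'[\Delta]C^T). \tag{5.2}$$

*Proof* Taking the Schur complement of $Q$ in the second block gives

$$c(x)=\big(A_FQ+QA_F^T+W,\ C_FQC_F^T-X\big).$$

Its derivative in $(Q,X)$ is invertible because $A_*$ is Hurwitz. This proves (B.2) and the parametrization.

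Take $y_*=(L_*,I)$, and put $\Delta=F-F_*$. The equation for $L_*$ gives

$$\ell(x)=\operatorname{tr}(L_*W)+2\operatorname{tr}(\Delta^TEQC^T)+\operatorname{tr}(D_{12}\Delta CQC^T\Delta^TD_{12}^T). \tag{5.3}$$

Since $\ell(x(F))=J(F)$, we get $DJ(F_*)=2EQ_*C^T$. Thus $EQ_*C^T=0$ and $D\ell(x_*)=0$, which proves (B.3). It follows that $H$ is the Hessian of $J$, so (B.4) holds.

In $c_{x_*}(d)$ the first component is affine. The second is affine except for the term

$$D_{12}\Delta CQ_*(Q_*+d_Q)^{-1}Q_*C^T\Delta^TD_{12}^T,$$

where $d=(\Delta,d_Q,d_X)$. This gives the formula for $S$. Substituting $Q=Q(F)$ in (5.3) and expanding gives (5.2). □

In particular, Theorems 4.3 and 4.4 apply to the initial point $x(F_0)$ for every gain $F_0\ne F_*$ sufficiently near $F_*$.

**Theorem 5.2** *Let $n_x,n_u,n_y$ be positive integers, and let $\theta\in(0,1)$.*

(i) *If $n_u+n_y>n_x$, then $\rho=0$ at every regular optimum of every plant.*

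(ii) *If $n_u+n_y\le n_x$, some plant has a regular optimum with $\rho=\theta$. It can be chosen so that every gain is stabilizing and*

$$J(F)=J(0)+(1+\theta)\|F\|^2.$$

*If also $n_u\le n_y$, it can instead be chosen with $D_{12}^TC_1=0$. In either case, all nearby plants have a regular optimum with $\rho$ near $\theta$.*

(iii) *If $n_y<n_x$, some plant has a regular optimum with $\sigma_{\min}\ge1$ and $\sigma_{\max}=1/(1-\theta)$. If $n_y=n_x$, then $S=H$ at every regular optimum.*

*The plants constructed have $W\succ0$, $D_{12}^TD_{12}=I$, and $n_x+n_u$ regulated outputs.*

*Proof* At a regular optimum, $C$ has rank $n_y$. Otherwise $J$ would be constant along some $\Delta\ne0$ with $\Delta C=0$. Hence $EQ_*C^T=0$ implies

$$\operatorname{rank}E\le n_x-n_y.$$

If $n_u+n_y>n_x$, there is therefore $\Delta\ne0$ with $\Delta^TE=0$. By (5.2), $H[\Delta]=S[\Delta]$, so $\sigma_{\min}\le1$. This proves (i). If $n_y=n_x$, then $E=0$ and $S=H$.

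Now let $n_y<n_x$. Put

$$j=\min\{n_u,n_x-n_y\},\qquad a=\frac{1-\theta}{1+\theta}.$$

Let $P\in\mathbb R^{n_u\times j}$ have orthonormal columns, and let $G\in\mathbb R^{n_y\times j}$ satisfy $G^TG\preceq I$. Split the state into blocks of sizes $n_y$, $j$ and $n_x-n_y-j$, the last of which may be empty. Define

$$A_*=\operatorname{diag}(-aI,-I,-I),\quad B=\begin{pmatrix}0\\P^T\\0\end{pmatrix},\quad C=(I,\ G,\ 0),\quad F_*=-PG^T,$$

$$C_*=\begin{pmatrix}-PG^T&-P&0\\\sqrt a\,G^T&\sqrt a\,I&0\\I&0&0\\0&0&I\end{pmatrix},\quad D_{12}=\begin{pmatrix}I\\0\\0\\0\end{pmatrix},\quad W=\begin{pmatrix}2I&-(1+a)G&0\\-(1+a)G^T&2I&0\\0&0&2I\end{pmatrix}.$$

Since $a<1$, we have $W\succ0$. The plant is completed by

$$A=A_*-BF_*C,\qquad C_1=C_*-D_{12}F_*C,\qquad B_1=W^{1/2}.$$

The matrix $C_*$ has full column rank, so both Gramians at $F_*$ are positive definite. Since $A_*$ is diagonal, they can be read off block by block. The second block row of $L_*$ is $(G^T,\frac{1+a}2I,0)$, and

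$$E=-\frac{1-a}2B^T,\qquad Q_*=\begin{pmatrix}a^{-1}I&-G&0\\-G^T&I&0\\0&0&I\end{pmatrix},\qquad Q_*C^T=\begin{pmatrix}\Theta\\0\\0\end{pmatrix},$$

where $\Theta=a^{-1}I-GG^T\succ0$. Thus $EQ_*C^T=0$ and $CQ_*C^T=\Theta$. Identity (5.3) holds at any stabilizing gain, so $F_*$ is stationary and the Hessian of $J$ is given by (5.2).

The derivative $Q'=Q'[\Delta]$ solves

$$A_*Q'+Q'A_*+B\Delta CQ_*+Q_*C^T\Delta^TB^T=0.$$

Its only nonzero blocks are $Q'_{21}=P^T\Delta\Theta/(1+a)$ and the transpose of this block. As $(1-a)/(1+a)=\theta$, we obtain

$$S[\Delta]=2\operatorname{tr}(\Delta\Theta\Delta^T),\qquad H[\Delta]=2\operatorname{tr}\big((I-\theta PP^T)\Delta\Theta\Delta^T\big). \tag{5.4}$$

So $F_*$ is regular. The eigenvalues of $H^{-1}S$ are $1/(1-\theta)$, with multiplicity $jn_y$, and $1$, with multiplicity $(n_u-j)n_y$. This proves (iii).

If $n_u+n_y\le n_x$, then $j=n_u$ and we take $P=I$. Now $\sigma_{\min}=1/(1-\theta)$, so $\rho=\theta$.

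For $G=0$ we have $F_*=0$. Every $A_F$ is block triangular with the same diagonal blocks as $A_*$, so every gain is stabilizing. Also $Q_{11}(F)=a^{-1}I$ and $Q_{21}(F)=F/(a(1+a))$. Substitution in (5.3) gives

$$J(F)-J(0)=\frac{1-\theta}{a}\|F\|^2=(1+\theta)\|F\|^2.$$

If $n_u\le n_y$, we may instead choose $G^TG=I$. Then $D_{12}^TC_1=(0,\ G^TG-I,\ 0)=0$.

Finally, a regular optimum persists under small changes of the plant, by the implicit function theorem. The forms $S$ and $H$ vary continuously with it, and hence so does $\rho$. □

**Remark 5.3** The slow runs satisfy the hypotheses of [13, Assumption 4.1]. The iterates and matrices are bounded, there are no equality constraints, and recovery is not used. Since $W\succ0$, every feasible point has $Q\succ0$. For fixed $F$ the constraints are affine in $(Q,X)$, and they hold strictly at $(2Q,X')$ for large $X'$. So the Mangasarian–Fromovitz condition holds at every feasible point.

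**Remark 5.4** The other test problem, [13, (5.1)], minimizes $\operatorname{tr}(LW)$ subject to the Lyapunov equation for $L$ and strict stability constraints. Once these inactive constraints and their auxiliary variable are dropped, every regular optimum satisfies Assumption 4.1 with $S=0$, so $\rho=0$. The barrier in Theorem 5.2(ii) is therefore caused by the formulation (5.1).

## 6 Conclusion

Under Assumption 4.1, for large $\bar M$ and initial points in $\Omega_\varepsilon$ with $\varepsilon$ small, the best linear convergence factor of the filter method of [13] is exactly $\rho$. At regular optima of its bilinear output feedback problem, this factor always vanishes when $n_u+n_y>n_x$, and can be arbitrarily close to one otherwise. Hence no rule for updating bounded positive definite matrices can add a guarantee of superlinear convergence, or of a problem-independent linear rate, to the theorem of [13].

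We have not shown that a practical update attains $\rho$. We also leave open the dimension threshold for plants with $D_{12}^TC_1=0$ and $n_u>n_y$.
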